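# Optimal Error Rates for Learning-Based Sensor Network Localization with Unknown Smooth Signal Fields

Claude

*Autonomous unpublished manuscript*

We determine how accurately $m$ sensors, $n$ of which know their positions, can be located from signal strengths when the signal model is unknown. The sensors are independent and identically distributed in a $d$-dimensional cube, and their positions need not have a density. Each receiver has its own response function, which need not be radial or monotone. We assume that the responses have Hölder smoothness $\beta>1$, that they separate positions in mean square, and that the noise is independent and sub-Gaussian at level $\sigma$. Given the constants in these assumptions, a polynomial-time algorithm has expected error $O(\sigma m^{-1/2}+n^{-\min(\beta/d,1)})$. A matching lower bound holds once the smoothness constant is large enough relative to the separation constant. For planar networks with $\beta\ge2$, the rate is $\sigma/\sqrt m+1/n$, whereas the kernel-based bound of Nguyen, Jordan, and Sinopoli is at best of order $n^{-1/6}$. We also show that our rate can fail for responses that are only Lipschitz.

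Categories and Subject Descriptors: C.2.1 [**Computer-Communication Networks**]: Network Architecture and Design; G.3 [**Probability and Statistics**]: Nonparametric statistics

General Terms: Algorithms, Theory

Additional Key Words and Phrases: Localization, kernel methods, minimax rates, semi-supervised learning

## 1. INTRODUCTION

The readings that a transmitter produces across a sensor network form a signature of its position. Learning-based localization tries to invert this signature from examples, without a physical model of propagation. The examples are scarce, because few sensors know where they are. The signatures, although noisy, are long, because every sensor can listen. In this article, we quantify what each of these two resources contributes.

We consider $m$ sensors, of which $n$ are *base sensors* with known positions. Nguyen et al. [2005] cover an $L\times L$ field with discs of radius $R$ and train one kernel classifier per disc. For independent positions with a common unknown distribution, their Proposition 3.1 states that

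$$\mathbb E\|\hat x-x\|\le O\big(L^{1/3}R^{2/3}(\epsilon(R)+O(n^{-1/2}))^{1/3}\big),\tag{1}$$

where $\epsilon(R)$ is the largest training error. The quantity $\epsilon(R)$ is left uncontrolled. Even when it vanishes, the bound has order $n^{-1/6}$ for fixed $L$ and $R$, and it takes no account of the other $m-n$ sensors.

We first observe that the cube root in (1) can be removed with no assumption on the signal model. Our main result then eliminates the training error. Suppose that the receivers' unknown response functions have smoothness $\beta>1$ and separate positions in mean square, and that the noise is independent and $\sigma$-sub-Gaussian. These are conditions (A1)–(A3) of Section 3.1. In dimension $d$, we obtain

$$\mathbb E\|\hat x-x\|\le C\Big(\frac{\sigma}{\sqrt m}+n^{-\min(\beta/d,\,1)}\Big).\tag{2}$$

If the positions have a density bounded below, the second term becomes $n^{-\beta/d}$ for every $\beta>1$. Both bounds, truncated at one, are minimax optimal up to constants, provided the smoothness constant is large enough relative to the separation constant. The term $\sigma/\sqrt m$ is unavoidable even when the signal model and all other positions are known.

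Several lines of work are related to ours. Tran and Nguyen [2008] develop classifier-based localization further, and Pan et al. [2006] use unlabeled signatures to reduce calibration effort. Moscovich et al. [2017] prove minimax rates for semi-supervised regression with covariates lying on a manifold, and apply their method to indoor localization. In latent position graphs, Tang et al. [2013] prove consistency of vertex classification, and Gjorgjevski et al. [2024] analyze node regression for radial links.

Rates for the positions themselves have mainly been obtained under shape constraints on the signal. Giraud et al. [2023] obtain $\sqrt{\log m/m}$ on the circle. When the mean signal is an unknown monotone function of distance, Huang et al. [2026], improving on Fefferman et al. [2025], recover distances up to scale with error $m^{-2/(d+5)}$ times logarithmic factors. This is $m^{-2/7}$ in dimension two. Their bound is uniform over pairs, holds on manifolds, and needs no base sensors, so neither result contains the other.

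The observation model closest to ours is the nonlinear factor model of Feng [2026]. That work estimates the matrix of mean signals at a nonparametric rate, for latent positions with a density bounded above and below. Finally, the exponent $\beta/d$ and the barrier $1/n$ are familiar from noiseless regression with observed covariates [Kohler and Krzyżak 2013; Bauer et al. 2017]. In our problem the noise in a signature can be as large in norm as the signature itself. To our knowledge, neither (2) nor its optimality was previously known.

Section 2 revisits localization by classification. Section 3 presents our algorithm and its error analysis, and Section 4 supplies the implementation. Section 5 proves the lower bounds, and Section 6 discusses limitations.

## 2. LOCALIZATION USING KERNEL CLASSIFIERS

We begin with the setting of (1). The sensors lie in $[0,L]^2$, the pairs (position, signature) are i.i.d., and a positive semidefinite kernel bounded by one is fixed on signatures. Let $R\le L$ and $a=L/k\le R$. Take all discs of radius $R$ that meet the field and are centered on a grid of spacing $a$. There are $O(k^2)$ of them. Let $\epsilon(R)$ be such that, for each disc, some discriminant of norm at most $B$ has average hinge loss at most $\epsilon(R)$ on the base sensors. Two standard tools suffice to improve (1).

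The first is the kernel perceptron [Freund and Schapire 1999; Gentile 2003]. Run it once through the base sensors for a given disc. If it makes $V$ updates, its final weight vector has norm at most $\sqrt V$. The inner product of that vector with the discriminant above is at least $V-n\epsilon(R)$. Hence $V-n\epsilon(R)\le B\sqrt V\le(V+B^2)/2$. An iterate chosen uniformly from the first $n$ therefore mislabels a new sensor with probability at most
$$\mathbb EV/n\le2\,\mathbb E\epsilon(R)+B^2/n .$$

The second is Hamming decoding [Allwein et al. 2000]. Let $\hat x$ be a point of the field whose disc memberships disagree with the fewest predicted labels. If $F$ labels are wrong, at most $2F$ discs contain exactly one of $x$ and $\hat x$. The centers of these discs are the grid points in the symmetric difference of the radius-$R$ discs around $x$ and $\hat x$.

Put $\delta=\|\hat x-x\|$. That symmetric difference has area at least $2R\min(\delta,R)$, and the grid squares meeting its boundary have total area $O(Ra)$. Thus $\min(\delta,R)\le C_1a+a^2F/R$ for an absolute constant $C_1\ge1$. Suppose $R\ge2C_1a$. Then $\delta>R$ forces $F\ge R^2/(2a^2)$. Since $\delta\le\sqrt2L$, in either case $\delta=O(a+La^2F/R^2)$. Taking expectations gives the following.

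**PROPOSITION 2.1.** *In the setting of this section, if $k\ge2C_1L/R$, then*
$$\mathbb E\|\hat x-x\|\le O\Big(\frac Lk+\frac{L^3}{R^2}\Big(\mathbb E\epsilon(R)+\frac{B^2}n\Big)\Big).$$

For fixed $L$, $R$, $B$ and a fine grid, this replaces $(\epsilon+n^{-1/2})^{1/3}$ by $\epsilon+n^{-1}$. It does not say how small $\epsilon$ can be. For that we need assumptions on the signals.

## 3. LOCALIZATION WITH UNKNOWN SIGNAL FIELDS

### 3.1 Problem Statement

We rescale the field to $\Omega=[0,1]^d$. Sensor $j$ has a position $x_j\in\Omega$ and a response function $g_j:\Omega\to\mathbb R$. The pairs $(x_j,g_j)$, $j\le m$, are i.i.d., and $g_j$ may depend on $x_j$ in any way. Let $\mu$ be the law of $x_j$. For $i\ne j$, sensor $j$ receives from sensor $i$ the signal
$$s_{ij}=g_j(x_i)+\xi_{ij}.$$
We observe these signals and $x_1,\dots,x_n$, where $1\le n<m$.

Let $\|g\|_\beta$ be the smallest number that bounds all partial derivatives of $g$ of orders $0,\dots,\lceil\beta\rceil-1$, as well as the Hölder constants, with exponent $\beta-\lceil\beta\rceil+1$, of those of highest order. We make three assumptions.

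**(A1) Smoothness.** $\|g_j\|_\beta\le M$ almost surely, where $\beta>1$.

**(A2) Separation.** $\mathbb E(g_j(x)-g_j(x'))^2\ge\kappa^2\|x-x'\|^2$ for all $x,x'\in\Omega$, where $\kappa>0$.

**(A3) Noise.** Given the sensors, the $\xi_{ij}$ are independent, the law of $\xi_{ij}$ is a fixed function of $(x_i,g_i,x_j,g_j)$, and $\mathbb Ee^{t\xi_{ij}}\le e^{t^2\sigma^2/2}$ for all real $t$.

The algorithm is given $\beta$, $M$, $\kappa$ and $\sigma\ge0$. Binary connectivity readings with success probabilities $g_j(x_i)$ satisfy (A3) with $\sigma=1/2$.

As an example, take the Gaussian fading model simulated by Nguyen et al. [2005], $g_j(x)=\exp(-\|x-x_j\|^2/\ell)$. We may add bounded receiver offsets, and receiver gains bounded above and away from zero. Condition (A1) holds for every $\beta$. Moreover, $|g_j(x)-g_j(x')|\ge c|\langle x-x',x+x'-2x_j\rangle|$, so (A2) holds for some $\kappa$ whenever $\mu$ has a nonsingular covariance matrix.

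We treat two cases together by writing
$$\rho_n=\begin{cases}n^{-\min(\beta/d,1)}&\text{for arbitrary }\mu,\\ n^{-\beta/d}&\text{if }\mu\text{ has a density at least }f_0>0\text{ on }\Omega.\end{cases}$$
From now on, positive constants $C,c$ and those implicit in $O(\cdot)$ depend only on $d,\beta,M,\kappa$, and on $f_0$ in the second case. Vector norms are Euclidean and matrix norms are operator norms unless marked otherwise.

We also need a multiscale measure of smoothness. Let $\mathcal P$ be the polynomials of degree less than $\lceil\beta\rceil$ in each variable, and let $q=\dim\mathcal P\ge2$. A cube $W\subseteq\Omega$ is partitioned at *level* $k\ge0$ into $2^{kd}$ dyadic subcubes. Let $|u|_W$ be the least $A$ such that $|u|\le A$ on $W$ and, on every subcube of every level $k$, the function $u$ is uniformly within $A2^{-k\beta}$ of a member of $\mathcal P$. This is a norm, and Taylor's theorem gives $|u|_W\le C\|u\|_\beta$.

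### 3.2 Algorithm Description

We may assume $m\ge4$, since otherwise (2) is trivial. We may also assume $n\le m/4$, since forgetting the surplus positions changes $\rho_n$ by a constant factor.

Split the remaining sensors into three nearly equal groups: $D$ *listeners*, $N$ *references*, and the *targets* to be located. Then $D,N\ge\max(n,m/8)$. Rotating the roles of the groups locates every sensor. The signature of a sensor $i$ that is not a listener is
$$Y_i=D^{-1/2}(s_{ij})_j=G(x_i)+\xi_i,\qquad G(x)=D^{-1/2}(g_j(x))_j,$$
where $j$ ranges over the listeners. The coordinates of $\xi_i$ are sub-Gaussian at level $\tau=\sigma/\sqrt D$.

Let $h$ be a small constant, fixed in Section 3.4, such that $1/h\ge3$ is an integer. Put $\eta=\kappa h/18$. The *regions* are the closed cubes of side $3h$ in $\Omega$ with corners in $h\mathbb Z^d$. There are $O(1)$ of them. The algorithm has three stages.

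(1) *Features.* Let $r=\min(n,\lfloor\eta^2/(32\tau^2)\rfloor)$, with $r=n$ if $\sigma=0$. Let $\Pi$ be the orthogonal projection onto the top $r$ right singular vectors of the $N\times D$ matrix of reference signatures. Put $z_i=\Pi Y_i$. This is uncentered kernel principal component analysis [Schölkopf et al. 1998] for the "second-tier" kernel of Nguyen et al. [2005]. Such projections are a familiar remedy for noisy covariates [Agarwal et al. 2021].

(2) *Coarse localization.* For a target with feature $z$, let $\tilde x$ be a coordinatewise median of the positions of the base sensors with $\|z_i-z\|\le5\eta$. If there are none, take any point of $\Omega$. Select a region $W$ containing every point of $\Omega$ within $\ell_\infty$ distance $h$ of $\tilde x$.

(3) *Fine-grained localization.* For each region $W$, let $(\hat P,\hat\psi)$ minimize
$$\mathcal L(P,\psi)=\frac1n\sum_{i\le n:\ x_i\in W}\|Pz_i-x_i-\psi(x_i)\|\tag{3}$$
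over $d\times D$ matrices $P$ with rows of norm at most $2/\kappa$, and over $\psi$ in the class $\Psi_W$ described below. Using its selected region, the target reports the solution of
$$\hat x=\operatorname{proj}_W\big(\hat Pz-\hat\psi(\hat x)\big),\tag{4}$$
where $\operatorname{proj}_W$ is the nearest-point projection.

The class $\Psi_W$ is a compact convex set of maps $W\to\mathbb R^d$, constructed in Section 4. With $M_1=1+2M/\kappa$ and a constant $c_0=c_0(d,\beta)>0$, it has these properties.

- **(P1)** Every $\psi\in\Psi_W$ is $\frac12$-Lipschitz, and its coordinates satisfy $|\psi_l|_W\le C$.
- **(P2)** If a map has coordinates with $\|\cdot\|_\beta\le M_1$ and is $c_0$-Lipschitz on $W$, then it is uniformly within $Cn^{-\beta/d}$ on $W$ of a member of $\Psi_W$.

By (P1), the right side of (4) is a contraction, so $\hat x$ is well defined.

Problem (3) transforms both sides of a regression, in the spirit of Breiman and Friedman [1985]. It seeks $d$ linear measurements of the signature that equal the position up to a mild smooth distortion. The distortion is evaluated at the *known* positions, so the problem is convex. Only $d$ measurements are used, so the noise enters at level $\tau$. We never need to estimate $G$ to the final accuracy.

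### 3.3 A Sampling Inequality

Let $\mu_n$ be the empirical measure of $x_1,\dots,x_n$, and fix a cube $W\subseteq\Omega$ of side at least $3h$. We show that a smooth function that is small at the sample is small under $\mu$. For uniform samples, related estimates appear in Krieg et al. [2022]. Here $\mu$ may be singular, and we need to avoid logarithmic losses.

*One block of points.* Fix a dyadic subcube $Q$ of $W$. Say that a list $S$ of points *covers* $x\in Q$ if
$$|p(x)|\le q\max_{y\in S\cap Q}|p(y)|\quad\text{for all }p\in\mathcal P,$$
where an empty maximum is zero. Let $T(S)$ be the $\mu$-measure of the uncovered part of $Q$.

Given $b+1$ points, consider the evaluation functionals on $\mathcal P$ of those lying in $Q$. Choose among them a basis of their span with maximal volume, that is, a barycentric spanner [Awerbuch and Kleinberg 2008]. By Cramer's rule, each remaining functional is a combination of the basis with coefficients in $[-1,1]$. So at most $q$ of the points lie in $Q$ and are not covered by the others. By exchangeability, a list of $b$ independent draws from $\mu$ satisfies
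$$\mathbb ET(S)\le q/(b+1).$$

*Many blocks.* For each integer $j\ge0$, form $2j+3$ disjoint blocks of $\lfloor n/(2j+3)\rfloor$ sample points. The blocks may be empty. Each has $\mathbb ET(S)\le\theta_j:=q(2j+3)/n$. Let $T_j$ be the $(j+1)$st smallest of their values $T(S)$. If $T_j>t$, then at least $j+3$ of these independent values exceed $t$. Markov's inequality and a union bound give
$$\mathbb P(T_j>t)\le(4\theta_j/t)^{j+3}.$$
Put $V_0=T_0$, and $V_j=T_j\,\mathbb I(T_j>8\theta_j)$ for $j\ge1$. The definition and integration of the tail give
$$T_j\le\frac{40qj}n+V_j,\qquad \mathbb EV_j^2\le\frac{C(j+1)^22^{-j}}{n^2}.\tag{5}$$

*Level sets of polynomials.* All norms on $\mathcal P$ are equivalent. Hence there is an integer $k_0=k_0(d,\beta)\ge1$ such that every $p\in\mathcal P$ satisfies $|p|\ge\frac12\sup_Q|p|$ throughout some subcube $k_0$ levels below $Q$. Among these $2^{k_0d}$ subcubes, let $a_Q$ be the smallest $\mu$-measure and $J_Q$ the smallest number of sample points.

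Take any $p\in\mathcal P$ and $t>0$, and let $j$ be the number of sample points in $Q\cap\{|p|>t\}$. Of the $j+1$ blocks with smallest $T(S)$, one contains none of these points. Therefore $\mu(Q\cap\{|p|>qt\})\le T_j$. If the set $Q\cap\{|p|>qt\}$ is nonempty, then $\sup_Q|p|>2t$, and so $j\ge J_Q$. By (5), simultaneously for all $p$ and $t$,
$$\mu(Q\cap\{|p|>qt\})\le40q\,\mu_n(Q\cap\{|p|>t\})+\Delta_Q,\qquad\Delta_Q=\min\Big(\mu(Q),\sum_{j\ge J_Q}V_j\Big).\tag{6}$$

A binomial count $X$ with parameters $n,a$ satisfies $\mathbb P(X\le j)\le(3/2)^j\,\mathbb E(2/3)^X\le(3/2)^je^{-na/3}$. Thus $\mathbb P(J_Q\le j)\le C(3/2)^je^{-na_Q/3}$. We apply the Cauchy–Schwarz inequality to each term $V_j\mathbb I(J_Q\le j)$. Since $\sum_j(j+1)(3/4)^{j/2}$ converges,
$$\mathbb E\Delta_Q\le Cw_Q/n,\qquad w_Q=\min\big(n\mu(Q),e^{-na_Q/6}\big).$$

*Summing over scales.* Write $k(Q)$ for the level of $Q$. We claim that
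$$\sum_Q2^{-k(Q)\beta}\,\mathbb E\Delta_Q\le C\rho_n.\tag{7}$$
Put $y_k=n2^{-kd}$. Level $k$ contributes at most $Cn^{-\beta/d}y_k^{\beta/d}\min(1,1/y_k)$, which proves (7) when $\beta<d$. If the density is bounded below, then $na_Q\ge cy_k$. We may then replace $1/y_k$ by $e^{-cy_k}/y_k$, which proves (7) for every $\beta$.

The remaining case is $\beta\ge d$ with arbitrary $\mu$. Writing $|Q|=2^{-k(Q)d}$, it suffices to prove $\sum_Q|Q|w_Q\le C$. Fix an integer $l\ge1$ and consider the cubes with $l-1\le na_Q<l$. Call any dyadic cube *light* if its measure is below $l/n$. The maximal light cubes $Q^*$ are disjoint, so $\sum|Q^*|\le1$.

- A cube under consideration that is not light contains some $Q^*$ at most $k_0$ levels below it. Such cubes have total volume at most $k_02^{k_0d}$, and each has $w_Q\le e^{-(l-1)/6}$.
- A light cube under consideration has $w_Q\le e^{-(l-1)/6}n\mu(Q)$. This is immediate for $l=1$, and follows from $n\mu(Q)\ge1$ for $l\ge2$. The cube lies in some $Q^*$, and
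$$\sum_{Q\subseteq Q^*}|Q|\,n\mu(Q)=|Q^*|\,n\mu(Q^*)\sum_{i\ge0}2^{-id}\le2l\,|Q^*|.$$

The total for this $l$ is at most $Cle^{-(l-1)/6}$. Summing over $l$ completes the proof of (7).

*From polynomials to smooth functions.* Let $|u|_W\le1$ and $t_k=2^{-k\beta}$. On each cube of level $k$, choose $p\in\mathcal P$ within $t_k$ of $u$, and apply (6) with $t=2t_k$. Summing over these cubes gives
$$\mu(W\cap\{|u|>(2q+1)t_k\})\le40q\,\mu_n(W\cap\{|u|>t_k\})+\sum_{k(Q)=k}\Delta_Q.$$
Pointwise on $W$, we have $|u|\le C\sum_kt_k\mathbb I(|u|>(2q+1)t_k)$ and $\sum_kt_k\mathbb I(|u|>t_k)\le C|u|$. Multiplying the display by $t_k$, summing over $k$ and using (7), we obtain the inequality we need.

**LEMMA 3.1.** *There is a random variable $Z\ge0$, determined by $x_1,\dots,x_n$ and satisfying $\mathbb EZ\le C\rho_n$, such that every Borel function $u$ with $|u|_W<\infty$ satisfies*
$$\int_W|u|\,d\mu\le C\int_W|u|\,d\mu_n+Z\,|u|_W.$$

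### 3.4 Localization Error Analysis

*The listeners.* By (A1) and the Cauchy–Schwarz inequality,
$$\|\langle p,G\rangle\|_\beta\le M\|p\|\qquad(p\in\mathbb R^D).\tag{8}$$
In particular, $\|G(x)\|\le M$ and $G$ is $\sqrt dM$-Lipschitz. We next show that, with probability at least $1-Ce^{-cD}$,
$$\|G(x)-G(x')\|\ge\tfrac\kappa2\|x-x'\|\qquad(x,x'\in\Omega).\tag{9}$$

Let $e=(x-x')/\|x-x'\|$. The difference quotient of $g_j$ at $(x,x')$ equals $\int_0^1\langle\nabla g_j(x'+t(x-x')),e\rangle\,dt$. Since $\beta>1$, these quotients are bounded and equicontinuous in $(x,x',e)$. So there is a fixed set of $O(1)$ pairs such that the quotients at any pair are within $\kappa/4$, for all $j$, of those at one of the fixed pairs. By (A2) and Hoeffding's inequality, with the stated probability the root mean square quotient over the listeners is at least $3\kappa/4$ at every fixed pair. The triangle inequality gives (9).

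Since $\hat x\in\Omega$ and $D\ge n$, failure of (9) contributes $O(\rho_n)$ to the expected error. We now condition on listeners satisfying (9). The pairs $(x_i,Y_i)$ of the other sensors are then i.i.d.

We use two standard sub-Gaussian estimates, obtained by a union bound over nets of unit spheres [Vershynin 2018, Section 4.4]. Let $\Xi$ be a $b\times D$ matrix with independent $\tau$-sub-Gaussian entries, let $\xi$ be one of its rows, and let $U$ be a fixed orthogonal projection of rank $k$. Then
$$\mathbb E\|\Xi U\|\le C\tau(\sqrt b+\sqrt k),\qquad\mathbb P(\|U\xi\|>t)\le5^ke^{-t^2/(8\tau^2)}.\tag{10}$$

*The features.* Write the reference matrix as $\Gamma+\Xi$, where $\Gamma$ has rows $G(x_i)$. Let $\lambda_{r+1}$ denote the $(r+1)$st singular value. Weyl's inequality gives
$$\|\Gamma(I-\Pi)\|\le\lambda_{r+1}(\Gamma+\Xi)+\|\Xi\|\le\lambda_{r+1}(\Gamma)+2\|\Xi\|.$$
If $r<n$, then $r+1>\eta^2/(32\tau^2)$, so $\lambda_{r+1}(\Gamma)\le\|\Gamma\|_F/\sqrt{r+1}\le C\tau\sqrt N$.

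If $r=n\ge q$, approximate $G$ by its Taylor polynomials on $\lfloor(n/q)^{1/d}\rfloor^d$ equal cubes. This gives a matrix of rank at most $n$ whose rows are within $Cn^{-\beta/d}$ of those of $\Gamma$. Hence $\lambda_{r+1}(\Gamma)\le Cn^{-\beta/d}\sqrt N$. The same bound is trivial for $n<q$.

Using (10) and $D=O(N)$, we conclude that $\mathbb E\|\Gamma(I-\Pi)\|\le C(\tau+\rho_n)\sqrt N$. Now define
$$b_\Pi=\sup_{\|p\|\le1}\int|\langle p,(I-\Pi)G\rangle|\,d\mu.$$
By (8), each function $\langle p,(I-\Pi)G\rangle$ in this supremum has Hölder norm at most $M$. Its mean absolute value over the references is at most $\|\Gamma(I-\Pi)\|/\sqrt N$. Lemma 3.1, applied on $\Omega$ to the $N\ge n$ reference positions, yields
$$\mathbb Eb_\Pi\le C(\tau+\rho_n).\tag{11}$$
Note that $\Pi$ is independent of the base sensors and the targets.

*Coarse localization.* Call a base sensor or target *faithful* if $\|z_i-G(x_i)\|\le2\eta$. We have $z_i-G(x_i)=\Pi\xi_i-(I-\Pi)G(x_i)$. By (10) and the choice of $r$,
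$$\mathbb P(\|\Pi\xi_i\|>\eta)\le e^{-\eta^2/(16\tau^2)}\le C\tau,$$
and the probability is zero if $\tau=0$.

For the other term, take $O(1)$ points $y$ whose images form an $\eta/2$-net of $G(\Omega)$. Suppose $v=(I-\Pi)G(x)$ has norm greater than $\eta$. Since $\langle G(x),v\rangle=\|v\|^2$, some net point has $\langle G(y),v\rangle>\eta^2/2$. By Markov's inequality, such $x$ have $\mu$-measure at most $Cb_\Pi$. So each base sensor or target is unfaithful with probability $O(\tau+\rho_n)$.

Let $F$ count the unfaithful base sensors. Partition $\Omega$ into $O(1)$ equal cells $H$, on each of which $G$ varies by at most $\eta$. Let $n_H$ count the base sensors in $H$.

Suppose that the target, at position $x$, is faithful and that its cell has $n_H>2F$. More than $F$ faithful base sensors lie in that cell, and all of them enter the median. Hence faithful sensors form a strict majority of those that enter. Each faithful sensor that enters satisfies $\|G(x_i)-G(x)\|\le9\eta$, and so $\|x_i-x\|\le h$ by (9). It follows that $\|\tilde x-x\|_\infty\le h$, and the selected region contains $x$.

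If $n_H\le2F$, then either $n_H\le n\mu(H)/2$ or $\mu(H)<4F/n$. The target is independent of the training data. By the Chernoff bound, it falls in such a cell with probability at most
$$\sum_H\big(\mu(H)e^{-n\mu(H)/8}+4\,\mathbb EF/n\big)\le C(\tau+\rho_n).$$
Here the first summand is always $O(1/n)$, and it is $O(e^{-cn})$ when the density is bounded below. Therefore
$$\mathbb P(\text{the selected region misses }x)\le C(\tau+\rho_n).\tag{12}$$

*Fine-grained localization.* Fix a region $W$, and let $J$ be the $D\times d$ Jacobian of $G$ at its center. By (9), the singular values of $J$ are at least $\kappa/2$. So $P^*=(J^TJ)^{-1}J^T$ has norm at most $2/\kappa$ and is feasible in (3).

Put $\psi^*(x)=P^*G(x)-x$. By (8), its coordinates have Hölder norm at most $M_1$, and its derivative vanishes at the center of $W$. Its Lipschitz constant on $W$ is therefore at most $C_{d,\beta}M_1h^{\min(\beta-1,1)}$. We fix $h$ so that this is at most $c_0$. Property (P2) then supplies $\psi^\circ\in\Psi_W$ within $Cn^{-\beta/d}$ of $\psi^*$.

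Define the noiseless residual of the fitted pair by
$$u_W(x)=\hat P\,\Pi G(x)-x-\hat\psi(x).$$
By (8) and (P1), its coordinates have $|\cdot|_W\le C$ for every realization of the data.

Let $\Xi_0$ be the noise matrix of the base sensors, and put $\nu=(2\sqrt d/\kappa)\|\Xi_0\Pi\|/\sqrt n$. Every feasible $P$ satisfies $n^{-1}\sum_{i\le n}\|P\Pi\xi_i\|\le\nu$. Because $r\le n$, estimate (10) gives $\mathbb E\nu\le C\tau$. This is where the references help: without the projection, the bound would have order $\sigma/\sqrt n$. By optimality of $(\hat P,\hat\psi)$,
$$\begin{aligned}\int_W\|u_W\|\,d\mu_n&\le\mathcal L(\hat P,\hat\psi)+\nu\le\mathcal L(P^*,\psi^\circ)+\nu\\&\le2\nu+\frac1n\sum_{i\le n}\|P^*(I-\Pi)G(x_i)\|+Cn^{-\beta/d}.\end{aligned}$$
Given $\Pi$, the middle term has expectation at most $Cb_\Pi$. Lemma 3.1 holds for all functions at once, so it applies to the coordinates of $u_W$. With (11), it gives
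$$\mathbb E\int_W\|u_W\|\,d\mu\le C(\tau+\rho_n).\tag{13}$$

Finally, suppose the target has position $x\in W$ and noise vector $\xi$, and selects $W$. Projection onto $W$ is nonexpansive and fixes $x$. So (4) and (P1) give
$$\|\hat x-x\|\le\|\hat Pz-x-\hat\psi(x)\|+\tfrac12\|\hat x-x\|.$$
Hence $\|\hat x-x\|\le2\|u_W(x)\|+2\|\hat P\Pi\xi\|$. The target is independent of $(\hat P,\hat\psi,\Pi)$. Thus (13) bounds $\mathbb E[\|u_W(x)\|\mathbb I(x\in W)]$, and $\mathbb E\|\hat P\Pi\xi\|\le C\tau$. We sum over the $O(1)$ regions and add $\sqrt d$ times the probability in (12).

This establishes our main result.

**PROPOSITION 3.2.** *Assume (A1)–(A3). For all $1\le n<m$ and $\sigma\ge0$, the estimate $\hat x$ of each unknown position $x$ satisfies*
$$\mathbb E\|\hat x-x\|\le C\Big(\frac\sigma{\sqrt m}+n^{-\min(\beta/d,1)}\Big),$$
*where $C$ depends only on $d,\beta,M,\kappa$. If $\mu$ has a density at least $f_0>0$ on $\Omega$, the second term may be replaced by $n^{-\beta/d}$, with $C$ depending also on $f_0$.*

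We draw three conclusions for planar networks that satisfy (A1)–(A3) with a fixed $\sigma>0$.

(1) Training may be restricted to signals among the base sensors. Applying the proposition to the base sensors and one target, so that $m=n+1$, gives error $O(n^{-1/2})$ for every $\beta>1$. The exponent is three times the best one in (1), and no training error remains.

(2) Sensors of unknown position improve the accuracy further. For $\beta\ge2$, the error is $O(m^{-1/2}+n^{-1})$. About $\sqrt m$ base sensors thus suffice for error $O(m^{-1/2})$. Section 5 shows that this many are necessary in the worst case.

(3) If the density is bounded below, about $m^{1/\beta}$ base sensors suffice for the same error. For Gaussian fading, any fixed positive power of $m$ is then enough.

## 4. ALGORITHM DETAILS AND COMPUTATIONAL COST

It remains to construct $\Psi_W$. Let $k_n=\lceil(\log_2n)/d\rceil$. On the closure of each level-$k_n$ cube, place an equispaced grid with $\lceil\beta\rceil$ nodes per side, including the endpoints. Values at these $O(n)$ nodes determine, by Lagrange interpolation, a continuous map whose coordinates belong to $\mathcal P$ on each such cube.

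Let $A$ be a constant such that $\|u\|_\beta\le M_1$ implies $|u|_W\le A$. We define $\Psi_W$ by two conditions on the nodal values.

(a) Adjacent nodes $v,v'$ satisfy $\|\psi(v)-\psi(v')\|\le c_0\|v-v'\|$.

(b) Each coordinate is bounded by $A$ at the nodes. For each cube of level $k\le k_n$, it is within $A2^{-k\beta}$ of some member of $\mathcal P$ at all nodes in the closure of that cube.

Interpolation on a cube reproduces $\mathcal P$, and its norm as a map into the bounded functions depends only on $d$ and $\beta$. After subtracting a constant and rescaling, (a) therefore bounds the derivative of $\psi$ by $C_{d,\beta}c_0$. We choose $c_0$ to make this $1/2$. Similarly, (b) gives $|\psi_l|\le CA$ and polynomial approximations within $CA2^{-k\beta}$ at levels $k\le k_n$. At finer levels the approximation error is zero. This proves (P1).

The nodal values of a map as in (P2) satisfy (a) and (b). On each finest cube, the map and its interpolant are both within $C2^{-k_n\beta}\le Cn^{-\beta/d}$ of one polynomial map. This proves (P2).

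Computing $\Pi$ takes $O(m^3)$ operations. Only the restriction of $P$ to the range of $\Pi$ matters in (3). With the polynomials in (b) as auxiliary variables, (3) is thus a second-order cone program with $O(n)$ variables and $O(n\log(2n))$ constraints. It suffices to solve it to accuracy $n^{-\beta/d}$ and to run $O(\log(2n))$ iterations of (4), since each approximation adds $O(n^{-\beta/d})$ to the error. Training therefore takes polynomial time, after which each target is located in $O(nm)$ operations. Figure 1 collects the steps.

```
Input:  base positions x_1,...,x_n; signals s_ij; beta, M, kappa, sigma.
Output: estimates of x_{n+1},...,x_m.

(1) Split the other sensors into listeners, references and targets.
(2) Project the signatures onto the top r singular directions
    of the reference signatures.
(3) For each region W, solve the convex problem (3).
(4) For each target, select a region by the median rule and iterate (4).
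(5) Rotate the three groups and repeat steps (2)-(4).
```

Fig. 1. The localization algorithm.

## 5. LOWER BOUNDS

Throughout this section, the noise is $N(0,\sigma^2)$ and the target is sensor $m$. We use the two-point method [Tsybakov 2009, Chapter 2]. If two positions at distance $\delta$ induce data distributions at total variation distance $t$, then the two expected errors of any estimator sum to at least $\delta(1-t)$.

### 5.1 Smooth Responses

*Effect of $m$.* Let $\mu$ be uniform and $g_j(x)=9\kappa\langle x,x_j\rangle$, which satisfies (A2). Reveal this model and all positions except that of the target.

Moving the target by $\delta$ in the first coordinate direction $e_1$ changes $2(m-1)$ signal means, each by at most $9\kappa\delta$. Take $\delta=\min(\frac12,\sigma/(13\kappa\sqrt m))$. The Kullback–Leibler divergence is then at most $1/2$, so the total variation distance is at most $1/2$ by Pinsker's inequality. Integrating the two-point bound over positions with first coordinate at most $1/2$ gives expected error at least $\delta/8$.

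*Effect of $n$.* Divide $\Omega$ into equal cells of side $w$, with centers $v$. Fix a smooth function $\chi$ supported in $(-\frac12,\frac12)^d$ and equal to one on $[-\frac14,\frac14]^d$. For signs $\omega_v$, put
$$\Phi_\omega(x)=x-aw^\beta\sum_v\omega_v\,\chi\Big(\frac{x-v}w\Big)e_1 .$$
Choose $a=a(d,\beta)\le1/8$ so that the perturbation is $\frac12$-Lipschitz. Then $\Phi_\omega$ maps each cell bijectively onto itself, with Jacobian determinant in $[\frac12,\frac32]$. Its Hölder norm is bounded independently of $w$ and $\omega$.

Draw $y_i$ independently from a distribution $\pi$ on $\Omega$ with covariance at least $I/18$, and set
$$x_i=\Phi_\omega^{-1}(y_i),\qquad g_j(x)=9\kappa\langle\Phi_\omega(x),y_j\rangle.$$
Then $\|g_j\|_\beta\le C_{d,\beta}\kappa$, and (A2) holds because $81/(18\cdot4)>1$. The mean signals $9\kappa\langle y_i,y_j\rangle$ do not involve $\omega$.

Choose the signs uniformly at random and reveal all the $y_i$. Consider the event that $y_m$ is within $\ell_\infty$ distance $w/8$ of a center $v$ whose cell contains no base sensor. On this event $x_m=y_m+aw^\beta\omega_ve_1$, and $\omega_v$ is uniform given the data. The conditional expected error is therefore at least $aw^\beta$. We make two choices of $\pi$.

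- Take $\pi$ uniform and $1/w=\lceil(2n)^{1/d}\rceil$. The event has probability at least $4^{-d}/2$, which gives error at least $cn^{-\beta/d}$. The positions have density at least $1/2$.
- Take $w=1/3$. Give mass $1/(2n)$ to the center of $\Omega$, and divide the rest equally among the centers of the $2^d$ corner cells. The covariance is at least $I/18$. The event has probability at least $1/(4n)$, which gives error at least $c/n$.

Taking the largest of the three bounds, we have shown that Proposition 3.2 is sharp.

**PROPOSITION 5.1.** *Let $\beta>1$ and $M\ge C_{d,\beta}\kappa$. For all $1\le n<m$, all $\sigma\ge0$ and every estimator, some model satisfying (A1)–(A3) has*
$$\mathbb E\|\hat x-x\|\ge c\min\Big(1,\ \frac\sigma{\sqrt m}+n^{-\min(\beta/d,1)}\Big).$$
*Among models whose positions have density at least $1/2$, the same holds with $n^{-\beta/d}$ as the second term.*

The mean signal matrices in these constructions are symmetric and positive semidefinite. Assuming that the mean signal is itself a kernel would therefore not improve the rate.

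### 5.2 Lipschitz Responses

We now show that the condition $\beta>1$ matters. Let $\sigma>0$, and keep the cells of side $w$. Fix a Lipschitz function $\phi$ supported in $(-\frac12,\frac12)^d$ with $\phi(\pm e_1/4)=\pm1/4$. Put $\phi_v(x)=w\phi((x-v)/w)$ and $\bar\phi=\sum_v\phi_v$. Take independent uniform signs $\vartheta_j\in\{\pm1\}^d$ and $\omega_{jv}$, independent of the positions, and let
$$g_j(x)=2\kappa\Big(\langle\vartheta_j,x-\bar\phi(x)e_1\rangle+\sum_v\omega_{jv}\phi_v(x)\Big).$$
Then $\|g_j\|_\beta\le C_d\kappa$ for $\beta=1$. Write $\Delta$ for the difference of values at two points. At most two of the $\Delta\phi_v$ are nonzero, so
$$\mathbb E(\Delta g_j)^2\ge4\kappa^2\big(\|\Delta x-\Delta\bar\phi\,e_1\|^2+\tfrac12(\Delta\bar\phi)^2\big)\ge\tfrac43\kappa^2\|\Delta x\|^2 .$$
Thus (A2) holds.

Let $\mu$ be uniform on the points $v+\zeta we_1/4$ with $\zeta=\pm1$. At such a point, $g_j=2\kappa\langle\vartheta_j,v\rangle+\zeta\omega_{jv}\kappa w/2$. Reveal all the $\vartheta_j$, all other positions, and the target's cell $v$. Let $N_v$ count the other sensors in that cell, and put $\alpha=\kappa w/(2\sigma)$.

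For inference on the target's sign $\zeta$, the readings at receiver $j\ne m$ reduce to two statistics. Given the signs, these are independent, with
$$U\sim N(\omega_{jv}\gamma,1),\qquad V\sim N(\zeta\omega_{jv}\alpha,1),\qquad\gamma^2\le N_v\alpha^2 .$$
Here $U$ pools the other transmitters in the cell, and $V$ comes from the target. Different receivers are independent given $\zeta$.

After averaging over $\omega_{jv}$, the density of $(U,V)$ is $f\cdot(1+\zeta\tanh(\gamma U)\tanh(\alpha V))$, where $f$ is the product of the two marginals. Under $f$,
$$\mathbb E\tanh^2(\gamma U)\le\min(1,\gamma^2(1+\gamma^2))\le2\gamma^2,$$
and likewise for $V$. Since $(\sqrt{1+t}-\sqrt{1-t})^2\le2t^2$, the squared Hellinger distance between the two hypotheses is at most $8N_v\alpha^4$ per receiver.

Squared Hellinger distance is subadditive over independent observations, and $\mathbb EN_v\le mw^d$. The expected total variation distance is therefore at most $(8m^2w^d\alpha^4)^{1/2}$. This is at most $1/2$ if $w^{d+4}\le\sigma^4/(2\kappa^4m^2)$, and the expected error is then at least $w/8$. Taking the largest such $w$ with $1/w$ an integer proves the following.

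**PROPOSITION 5.2.** *Suppose that (A1) is imposed only with $\beta=1$, and that $M\ge C_d\kappa$. For every $n<m$ and every estimator, some model satisfying this condition, (A2) and (A3) has*
$$\mathbb E\|\hat x-x\|\ge c\min\big(1,(\sigma^2/m)^{2/(d+4)}\big).$$

In the plane, with $\sigma=1$ and $n=\lfloor m/2\rfloor$, this lower bound has order $m^{-1/3}$. For every fixed $\beta>1$, Proposition 3.2 gives $O(m^{-1/2})$. The optimal exponent thus jumps at $\beta=1$.

## 6. DISCUSSION

For unknown smooth responses that separate positions, the optimal localization error is the sum of two terms. One is the cost of measurement noise, and it depends on the total number of sensors. The other is the cost of calibration, and it depends on the number of base sensors but not on the noise level. A spectral projection, a median and a convex fit attain both at once.

The analysis has limits. It concerns expected error for a random sensor, and its constants are not optimized. Receivers may differ from one another, but the mean signal depends on a transmitter only through its position. Singular responses, such as an untruncated power law, violate (A1), and correlated fading is not covered by (A3). The algorithm needs the constants in the assumptions, and we have not evaluated it experimentally. Adapting to these constants, and finding the exact rate for Lipschitz responses, are left open.
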